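# Exact simulation of lattice and truncated β-ensembles by mixtures, in polynomial time for every fixed β

Claude

*Autonomous unpublished manuscript*

We consider $n$ points on the line with joint distribution proportional to $\prod_i w(x_i)\prod_{i<j}|x_i-x_j|^\beta$. When the points are restricted to $N$ equally spaced sites carrying arbitrary non-negative weights, we give an exact simulation algorithm whose expected cost is at most $(2nN)^{C(1+\beta)}$ operations on real numbers, where $C$ is a universal constant. The cost is thus polynomial for every fixed $\beta>0$, and the bound does not depend on the weights. The proof rests on a fluctuation bound valid for all weights. It implies that, outside a small event, the distribution of the points to the left of any site is dominated by a mixture with polynomially many components. For piecewise regular weights on an interval, we deduce a polynomial-time accept–reject algorithm with acceptance probability at least $e^{-2}$. This covers β-Laguerre ensembles with shape $a\ge1$ truncated to a union of intervals, at a cost polynomial in $n$, $a$ and the resolution of that union.

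Keywords: β-ensemble, truncated distribution, mixture distribution, accept–reject algorithm, exact simulation

## 1. Introduction

Philippe (1997) simulates left and right truncated gamma distributions by accept–reject algorithms whose instrumental distributions are finite mixtures. Their efficiency is guaranteed by explicit control of the number of components and of the acceptance probability. We seek guarantees of this kind for the multivariate density proportional to

$$f(x_1,\dots,x_n)=\prod_{i=1}^n w(x_i)\prod_{i<j}|x_i-x_j|^\beta,\qquad \beta>0, \tag{1}$$

called a β-ensemble or log-gas. The weight $w(x)=x^{a-1}e^{-bx}$ gives the β-Laguerre ensemble. This is the gamma distribution for $n=1$, and the distribution of the eigenvalues of a white Wishart matrix for $\beta=1,2,4$. Truncation to a set $E$ multiplies $w$ by $\mathbb I_E$.

Efficient algorithms are known for the classical weights, for log-concave weights, for $\beta\le2$ and for $\beta=4$ (see Section 5). Truncation to a disconnected set destroys both the classical structure and log-concavity, since the algorithm must also decide how many points fall in each component. We show that on a lattice no assumption on the weight is needed, whatever the value of $\beta$.

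Let $N\ge2$ and $w_1,\dots,w_N\ge0$. A *configuration* $\eta$ is a multiset of sites $s_1,\dots,s_m\in\{1,\dots,N\}$. We write $|\eta|=m$, denote by $\eta_s$ the multiplicity of $s$, and put

$$W(\eta)=\prod_{s=1}^N\frac{w_s^{\eta_s}}{\eta_s!}\prod_{i<j}(|s_i-s_j|+\varepsilon)^\beta,\qquad Z_m=\sum_{|\eta|=m}W(\eta),\qquad \mu_m=\frac{W}{Z_m}. \tag{2}$$

The case $\varepsilon=0$ is (1) on the lattice, and zero weights give arbitrary truncations. The case $\varepsilon=1$ will be our instrumental distribution for continuous ensembles.

An *operation* is an arithmetic operation on real numbers, a comparison, an evaluation of $\exp$ or $\log$, or the generation of a uniform variable. The letter $C$ denotes universal constants, which may change from line to line.

**Theorem 1.1** Let $\beta>0$, $\varepsilon\in\{0,1\}$ and $n\ge1$, and let $w_1,\dots,w_N\ge0$ be any weights such that $Z_n>0$.

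(1) The distribution $\mu_n$ can be simulated exactly with an expected number of operations at most $(2nN)^{C(1+\beta)}$.

(2) For $0<\delta\le1/2$, an estimator satisfying $\Pr(|\hat Z/Z_n-1|>\delta)\le\delta$ can be computed in at most $(nN/\delta)^{C(1+\beta)}$ operations.

Section 2 gives the fluctuation bound and the mixtures derived from it. Section 3 turns these mixtures into the algorithms of Theorem 1.1. Section 4 treats continuous ensembles with piecewise regular weights, and Section 5 compares the results with earlier work. The proofs are collected in the Appendix.

## 2. Mixtures for lattice ensembles

Fix $1\le m\le n$. A *cut* $k\in\{1,\dots,N-1\}$ splits a configuration $\eta=(\xi,\zeta)$ into a left part $\xi$ on the sites $s\le k$ and a right part $\zeta$ on the sites $s>k$. The *depth* of a point $s$ is $r=k-s$ on the left and $r=s-k-1$ on the right. The *profile* of a part is

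$$A_\xi(\tau)=\sum_{\text{points of }\xi}(1-z^{r}),\qquad z=1-e^{-\tau},\quad \tau>0.$$

It is non-increasing, and $0\le A_\xi(\tau)\le\min(n,\,nNe^{-\tau})$. Given their sizes, the two parts interact only through their profiles.

**Lemma 2.1** If $|\xi|=j$ and $|\zeta|=m-j$, then

$$W(\xi,\zeta)=U(\xi)V(\zeta)\exp\Big(-\beta\int_0^\infty A_\xi A_\zeta\,\omega\,d\tau\Big), \tag{3}$$

where, with products over the points of each part,

$$U(\xi)=W(\xi)\prod\Big(1+\frac r{1+\varepsilon}\Big)^{\beta(m-j)},\qquad V(\zeta)=W(\zeta)\prod(r+1+\varepsilon)^{\beta j}.$$

The function $\omega(\tau)=z^\varepsilon(1-z)/\log(1/z)$ is increasing, with values in $[0,1]$.

Only the range $\tau\le\log(nN)$ matters in (3). The next result is the main step. It shows that on this range the difference of two random profiles has a derivative of bounded mean square, for every choice of the weights.

**Theorem 2.2** Let $S\sim\mu_m$ and $T\sim\mu_{m-1}$ be independent. Fix a cut and a side, and let $\Phi$ be the profile of $S$ minus the profile of $T$ on that side. There is a universal constant $C_0$ such that, for all $\ell>0$,

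$$\mathbb E\exp\Big(\frac\beta{16}\int_0^\ell\Phi'(\tau)^2\,d\tau\Big)\le e^{C_0(1+\beta)\ell}. \tag{4}$$

A function on $(0,\ell)$ with such a derivative and a bounded final value is described, up to a bounded mean square error, by $O(\ell)$ bits. Hence a single draw $T$ with one point fewer provides a short list of approximate profiles for $S$. Each pair of entries of this list gives components of a mixture.

**Proposition 2.3** Let $\ell\ge\log(nN)$ be an integer. There are numbers $M=e^{C\ell}$ and $\Gamma=e^{C(1+\beta)\ell}$ with the following property. To every configuration $T$ of $m-1$ points we can associate a set $\mathcal G_T$ of configurations of $m$ points and, for each cut $k$, at most $M$ non-negative functions $g_R$ of the left part, such that:

(1) for every left part $\xi$,

$$\pi_k(\xi):=\sum_{\zeta:\,(\xi,\zeta)\in\mathcal G_T}\mu_m(\xi,\zeta)\le\Gamma\sum_R\frac{g_R(\xi)}{G_R},\qquad G_R=\sum_{\xi'}g_R(\xi'), \tag{5}$$

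where terms with $G_R=0$ are omitted;

(2) if $T\sim\mu_{m-1}$, then $\mathbb E\,\mu_m(\mathcal G_T^c)\le2Ne^{-\ell}$;

(3) given $T$ and $\xi$, all the values $g_R(\xi)$ can be computed in $e^{C(1+\beta)\ell}$ operations.

## 3. Simulation of lattice ensembles

### 3.1. *Adding one point*

The constants $G_R$ are unknown, and the components of (5) cannot be simulated directly. We therefore move from left to right with a weighted list of left parts, and thin it so that every component stays represented. The inputs are $T$ and a size parameter $\Lambda$, and we set $0/0=0$.

**Algorithm $[A_1]$**

1. `Start with the empty left part, with weight` $v=1$.
2. `For` $k=1,\dots,N-1$:
   - `replace each` $\xi$ `by its extensions with` $\eta_k=0,\dots,m-|\xi|$, `which inherit its weight;`
   - `compute` $\hat G_R=\sum_\xi v(\xi)g_R(\xi)$ `and` $p(\xi)=\min\{1,\ \Lambda\sum_R v(\xi)g_R(\xi)/\hat G_R\}$;
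   - `keep each` $\xi$ `independently with probability` $p(\xi)$, `and divide its weight by` $p(\xi)$.
3. `Complete each survivor by` $\eta_N=m-|\xi|$, `and compute` $\hat Z=\sum_\eta v(\eta)W(\eta)$.
4. `Return` $\hat Z$ `and one survivor, drawn with probabilities` $v(\eta)W(\eta)/\hat Z$.

If $\hat Z=0$, an arbitrary configuration of $m$ points is returned.

**Proposition 3.1** For fixed $T$, the expected number of survivors at each cut is at most $M\Lambda$. Both $\mathbb E|\hat Z/Z_m-1|$ and the total variation distance between the law of the returned configuration and $\mu_m$ are at most

$$2\mu_m(\mathcal G_T^c)+N\sqrt{\Gamma M/\Lambda}.$$

The output for $m$ points can serve as the input for $m+1$ points.

**Algorithm $[A_2]$**

1. `Take` $\ell=\lceil\log(6nN/\delta^2)\rceil$, $\Lambda=\Gamma Me^{2\ell}$ `and` $T_0=\emptyset$.
2. `For` $m=1,\dots,n$, `run` $[A_1]$ `with input` $T_{m-1}$ `to get` $\hat Z_m$ `and` $T_m$. `If the number of survivors ever exceeds` $M\Lambda e^\ell$, `stop and return 0.`
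3. `Return` $\hat Z_n$.

**Proposition 3.2** Algorithm $[A_2]$ satisfies part (2) of Theorem 1.1.

### 3.2. *Exact simulation*

For $\xi=(\eta_1,\dots,\eta_k)$, let $Z(\xi)$ be the total weight of its completions to $n$ points. It equals $W(\xi)$ times a constant of the form (2) on the sites $t>k$, with weights $w_t\prod_{s\in\xi}(t-s+\varepsilon)^\beta$. Thus $[A_2]$ estimates every $Z(\xi)$. The cases where $Z(\xi)=0$, where no point remains, or where at most one site remains are computed directly. Let $\tilde Z(\xi)$ be the median of an odd number $r$ of independent runs with $\delta=1/(8N)$.

Let $Z_-$ be the product of the $n$ largest weights if $\varepsilon=0$, and $(\max_s w_s)^n/n!$ if $\varepsilon=1$. Then $Z_-\le Z_n\le Z_+:=N^{n+\beta n^2}Z_-$. One *trial* is the following.

**Algorithm $[A_3]$**

1. `Let` $B$ `be the point of` $[Z_-,4Z_+]$ `closest to` $2\tilde Z(\emptyset)$.
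2. `For` $k=1,\dots,N$, `draw` $\eta_k$ `with probabilities proportional to` $\tilde Z(\eta_1,\dots,\eta_k)$; `reject if these all vanish. Let` $q$ `be the product of the probabilities of the values drawn.`
3. `Accept` $\eta$ `with probability` $\min\{1,W(\eta)/(Bq)\}$.

Let $\rho(\eta)$ be the probability that a trial accepts $\eta$, and put

$$\chi=\mathbb E(1/B),\qquad J=N(n+1)+1,\qquad \vartheta=4J\,2^{-r}Z_+/Z_-.$$

The trial has a very small bias. We remove it by a branch which is expensive but rarely used.

**Algorithm $[A_4]$**

1. `With probability` $1-2\vartheta$, `run` $[A_3]$ `and return its configuration if it is accepted.`
2. `With the remaining probability` $2\vartheta$, `compute` $\chi$ `and` $\rho$ `by enumeration, and return` $\eta$ `with probability` $(1-2\vartheta)\{\chi W(\eta)-\rho(\eta)\}/(2\vartheta)$.
3. `If nothing was returned, start again.`

**Proposition 3.3** For a suitable $r\le(2nN)^{C(1+\beta)}$, Algorithm $[A_4]$ is well defined and satisfies part (1) of Theorem 1.1.

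## 4. Simulation of truncated continuous ensembles

Let $K\ge1$. A bounded measurable weight $w\ge0$ on $[0,1]$, with positive integral, is called *$K$-regular* if it vanishes outside a union of disjoint intervals $I\subset[0,1]$ of length at least $1/K$, and if

$$w((1-\theta)x+\theta p)\ge e^{-K\theta}w(x) \tag{6}$$

whenever $x\in I$, $p$ is in the central half of $I$ and $0\le\theta\le1/2$.

This holds when $\log w$ is $K$-Lipschitz on each interval, with arbitrary jumps and gaps between the intervals. In particular, $w=e^{-nV}$ is $K$-regular with $K=O(n)$ for any fixed Lipschitz potential $V$, convex or not.

Divide $[0,1]$ into $N=\lceil12nK(2n+\beta n^2+nK)\rceil$ cells of length $h=1/N$. Let $w_s$ be the supremum of $w$ on cell $s$, and let $s_i$ be the cell of $x_i$. The function (1) is bounded by

$$g(x)=\prod_i w_{s_i}\prod_{i<j}\{h(|s_i-s_j|+1)\}^\beta.$$

Once normalized, $g$ is a mixture of uniform distributions whose mixing distribution is (2) with $\varepsilon=1$.

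**Algorithm $[A_5]$**

1. `Generate` $s_1,\dots,s_n$ `by` $[A_4]$ `with` $\varepsilon=1$, `and put them in random order.`
2. `Generate each` $x_i$ `uniformly in cell` $s_i$, `and` $u\sim\mathscr U_{[0,1]}$.
3. `Return` $x$ `if` $u\,g(x)\le f(x)$; `otherwise start again.`

**Theorem 4.1** Let $w$ be $K$-regular, and count as one operation the evaluation of $w$ or of its supremum on a cell. Then $[A_5]$ simulates (1) exactly, with acceptance probability at least $e^{-2}$ and expected cost at most $\{(2+\beta)nK\}^{C(1+\beta)}$. Moreover, for $0<\delta\le1/2$, the integral $\int f$ can be estimated within relative error $\delta$, with probability at least $1-\delta$, at expected cost $\{(2+\beta)nK/\delta\}^{C(1+\beta)}$.

A change of variable gives the truncated gamma weight, including on unbounded sets.

**Corollary 4.2** Let $w(x)=x^{a-1}e^{-bx}\mathbb I_E(x)$ with $a,b>0$, and let $L\ge1$. Assume that $bE\subset(0,\infty)$ is a non-empty union of disjoint intervals of length at least $1/L$, whose finite endpoints are at most $L$. Assume also that $a\ge1$ or $bE\subset[1/L,\infty)$. Then (1) can be simulated exactly at expected cost at most $\{(2+\beta)(1+a)nL\}^{C(1+\beta)}$.

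This bound does not involve the probability that the untruncated ensemble falls in $E$, which can be exponentially small in $n^2$.

## 5. Comparison with earlier algorithms

For the untruncated Gaussian, gamma and beta weights, the tridiagonal models of Dumitriu and Edelman (2002) and Killip and Nenciu (2004) give fast exact algorithms for every $\beta$. For a log-concave weight, the density of the ordered points is log-concave, so general approximate samplers apply (Lovász and Vempala, 2007). For other potentials, Chafaï and Ferré (2019) and Gautier *et al.* (2021) propose Markov chains and assess their convergence experimentally.

For arbitrary weights, the case $\beta=2$ is determinantal and is simulated exactly by the algorithm of Hough *et al.* (2006). The cases $\beta=1,4$ are Pfaffian (see Forrester, 2010). The closest general result is Theorem 1.7 of Anari *et al.* (2019) on powers of the coefficients of log-concave polynomials. It gives a rapidly mixing chain for (2), with $\varepsilon=0$, when $\beta\le2$. We know of no earlier polynomial bound for arbitrary weights at any $\beta>2$ outside the Pfaffian case, even for approximate simulation. Theorem 1.1 covers all these values.

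Tensor network methods for long-range spin chains give quasi-polynomial algorithms (Achutha *et al.*, 2024) and representations of polynomial size (Kim *et al.*, 2025). They assume that the interaction decays with distance. The logarithmic interaction grows with distance, and Theorem 2.2 takes the place of that assumption.

Several ingredients of the proofs come from elsewhere.

- The link between logarithmic charges and height functions with inverse-square couplings is classical (see Kjaer and Hilhorst, 1982).
- Comparing two copies of a height function follows Sheffield (2005). Conditioning on absolute values to obtain an Ising model is used, for instance, by Lammers and Ott (2024).
- Sweeping along a chain while keeping representatives for each boundary condition is in the spirit of Landau *et al.* (2015). The thinning step adapts the resampling rule of Fearnhead and Clifford (2003).
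- Algorithm $[A_3]$ is the reduction of Jerrum *et al.* (1986), and the correction in $[A_4]$ is the device of Göbel *et al.* (2024).

The new elements are the bound (4), uniform in the weights, and the mixture (5) with its use for simulation.

These are complexity results. The constant $C$ is large and has not been optimized, and the earlier algorithms are preferable wherever they apply. We do not know whether the exponent can be made independent of $\beta$.

## Appendix

**Proof of Lemma 2.1.** Put $c=1+\varepsilon$. Two points of depths $r$ and $r'$ on opposite sides contribute the factor $(r+r'+c)^\beta$. By Frullani's formula,

$$\log\frac{(r+c)(r'+c)}{c(r+r'+c)}=\int_0^\infty(1-e^{-ru})(1-e^{-r'u})e^{-cu}\frac{du}u=\int_0^\infty(1-z^r)(1-z^{r'})\,\omega\,d\tau,$$

where $e^{-u}=z=1-e^{-\tau}$. Summing over these pairs gives (3). The properties of $\omega$ follow from $\omega=\int_\varepsilon^{1+\varepsilon}z^t\,dt$. ∎

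**Proof of Theorem 2.2.** Reversing the order of the sites exchanges the two sides, so we treat the left side. We prove (4) for every $\varepsilon\in(0,1]$. The case $\varepsilon=0$ follows by continuity, because the expectation is a finite sum.

Call a quadratic form in variables $\phi_v$ *ferromagnetic* if it equals $\sum c_{vv'}(\phi_v-\phi_{v'})^2$ with all $c_{vv'}\ge0$.

*Step 1: elimination of the weights.* Condition on the union of the multisets $S$ and $T$, written $u_1\le\dots\le u_q$ with $q=2m-1$. It suffices to prove (4) conditionally.

Put $\sigma_i=1$ if $u_i$ comes from $S$ and $\sigma_i=-1$ otherwise, ordering the points at a common site uniformly at random. The weights are now constant, and the random order cancels the factorials in (2). Hence, on $\{\sum\sigma_i=1\}$, the law of $\sigma$ is proportional to

$$\prod_{i<j:\ \sigma_i=\sigma_j}(u_j-u_i+\varepsilon)^\beta\ \propto\ \prod_{i<j}(u_j-u_i+\varepsilon)^{\beta\sigma_i\sigma_j/2}.$$

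The heights $h_i=\sigma_1+\dots+\sigma_i$ range over the set $\mathcal H$ of paths with steps $\pm1$ from $h_0=0$ to $h_q=1$. Let $I_i=(u_i,u_{i+1})$, with $u_0=-\infty$ and $u_{q+1}=\infty$. Define

$$\mathcal E(h)=\sum_{0\le i<j\le q}J_{ij}(h_j-h_i)^2,\qquad J_{ij}=\int_{I_i}\int_{I_j}\frac{dt\,ds}{(t-s+\varepsilon)^2}\quad\text{for }(i,j)\ne(0,q).$$

Since $h_q-h_0$ is fixed, we may take for $J_{0q}$ any large finite number.

For $\alpha<\alpha'$, integration gives

$$\sum_{i<\alpha,\ j\ge\alpha',\ (i,j)\ne(0,q)}J_{ij}=\log\frac{u_q-u_1+\varepsilon}{u_{\alpha'}-u_\alpha+\varepsilon}.$$

Expand the squares in $\mathcal E$, and note that $\sum_{\alpha<\alpha'}\sigma_\alpha\sigma_{\alpha'}$ is constant on $\mathcal H$. We obtain

$$\mathcal E=\text{const}-2\sum_{\alpha<\alpha'}\sigma_\alpha\sigma_{\alpha'}\log(u_{\alpha'}-u_\alpha+\varepsilon).$$

Thus the law of $h$ is proportional to $\exp(-\beta\mathcal E/4)$.

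For $r\ge0$, let $D_r=h_i$, where $I_i$ contains the unit interval $(k-r-1,k-r)$. Put

$$\mathcal F(h)=\sum_{0\le r<r'}\frac{(D_r-D_{r'})^2}{(r'-r+1)^2}.$$

This sum converges, because $D_r=h_0$ for large $r$. By Jensen's inequality, the integral of $(t-s+\varepsilon)^{-2}$ over the two unit intervals indexed by $r<r'$ is at least $(r'-r+1)^{-2}$. Therefore $\mathcal E-\mathcal F$ is ferromagnetic.

*Step 2: tilting.* Put $p=1-z$, and consider the geometric and negative binomial probabilities

$$P_r=pz^r,\qquad Q_r=rp^2z^{r-1},\qquad r\ge0.$$

They satisfy $\sum_{s\ge r}(Q_s-P_s)=rpz^{r-1}=\frac{d}{d\tau}z^r$. The signed number of left points of depth at most $s$ equals $-D_s$ plus a term that does not depend on $s$. Since $\sum_s(Q_s-P_s)=0$, it follows that

$$\Phi'(\tau)=\sum_r(Q_r-P_r)D_r,$$

and therefore

$$\Phi'(\tau)^2=\sum_{r<r'}(P_rQ_{r'}+P_{r'}Q_r-P_rP_{r'}-Q_rQ_{r'})(D_r-D_{r'})^2. \tag{7}$$

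Using $d\tau=dz/p$, we have for $r<r'$

$$\int_0^\infty(P_rQ_{r'}+P_{r'}Q_r)\,d\tau=(r+r')\int_0^1(1-z)^2z^{r+r'-1}dz=\frac2{(r+r'+1)(r+r'+2)}.$$

So $2\mathcal F-\int_0^\ell\Phi'^2$ is ferromagnetic. For $0\le\lambda\le\beta/16$, put

$$\mathcal E_\lambda=\frac\beta4\mathcal E-\lambda\int_0^\ell\Phi'^2,$$

and let $\nu_\lambda\propto e^{-\mathcal E_\lambda}$ on $\mathcal H$. Then $\mathcal E_\lambda-\beta\mathcal F/8$ is ferromagnetic. We shall prove that

$$\mathbb E_{\nu_\lambda}\Phi'(\tau)^2\le C(1+1/\beta)\qquad\text{for all }\tau>0,\ 0\le\lambda\le\beta/16. \tag{8}$$

The derivative in $\lambda$ of $\log\mathbb E_{\nu_0}\exp(\lambda\int_0^\ell\Phi'^2)$ is $\mathbb E_{\nu_\lambda}\int_0^\ell\Phi'^2$. Integrating (8) over $\tau$ and $\lambda$ therefore gives (4).

*Step 3: two auxiliary variables.* Fix $\tau$ and $\lambda$. For real $Y,Y'$, put

$$H(h,Y,Y')=\sum_rP_r(D_r-Y)^2+\sum_rQ_r(D_r-Y')^2+(Y'-Y)^2.$$

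Its minimum over $(Y,Y')$ is

$$H_0(h)=\sum_{r<r'}(P_rP_{r'}+Q_rQ_{r'})(D_r-D_{r'})^2+\frac{\Phi'(\tau)^2}3.$$

Since binomial probabilities are at most one,

$$P_r,\ Q_r\le p,\qquad pP_{r'}\le\binom{r'+2}2^{-1},\qquad pQ_{r'}\le r'\binom{r'+2}3^{-1}\qquad(r'\ge1).$$

Each of the four products in (7) is thus at most $6/(r'+1)^2$. The coefficient of $(D_r-D_{r'})^2$ in $H_0$ is

$$\tfrac23(P_rP_{r'}+Q_rQ_{r'})+\tfrac13(P_rQ_{r'}+P_{r'}Q_r)\le\frac{12}{(r'-r+1)^2}.$$

With $\kappa=\beta/96$, it follows that $\mathcal E_\lambda-\kappa H_0$ is ferromagnetic.

Give $(h,Y,Y')\in\mathcal H\times\mathbb R^2$ the density proportional to

$$\exp\{-(\mathcal E_\lambda-\kappa H_0)-\kappa H\}. \tag{9}$$

The exponent is minus a ferromagnetic form, in which $(Y'-Y)^2$ has coefficient $\kappa$. Completing the square shows that $h\sim\nu_\lambda$ and that, given $h$,

$$\Delta:=Y'-Y\sim\mathscr N\big(\Phi'(\tau)/3,\ 1/(3\kappa)\big).$$

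Consequently

$$\mathbb E_{\nu_\lambda}\Phi'(\tau)^2\le9\,\mathbb E\Delta^2,\qquad\Pr(|\Delta|\le1)\le2\sqrt\kappa. \tag{10}$$

*Step 4: reflection.* We use the first inequality of Griffiths (1967). It states that if finitely many spins $e_v=\pm1$ have law proportional to $\exp(\sum c_{vv'}e_ve_{v'}+\sum c_ve_v)$, with all coefficients non-negative, then $\mathbb E\,e_ve_{v'}\ge0$.

Fix an integer $d$. Condition on $|\phi_v-d|$ for all the coordinates $\phi_v$ of $(h,Y,Y')$, and let $e_v$ be the sign of $\phi_v-d$ when this is non-zero. The condition $h\in\mathcal H$ amounts to two constraints:

- consecutive heights that both differ from $d$ have the same sign;
- those of $h_0,h_q$ that differ from $d$ have prescribed signs.

The prescribed signs agree, since no integer lies strictly between 0 and 1. Moreover,

$$(\phi_v-\phi_{v'})^2=\text{const}-2|\phi_v-d|\,|\phi_{v'}-d|\,e_ve_{v'}.$$

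After merging the spins constrained to be equal, and changing all signs if necessary, Griffiths' inequality applies. It still applies when the term $\kappa(Y'-Y)^2$ is deleted from (9). Without that term, $Y$ and $Y'$ are therefore at least as likely to be on the same side of $d$ as on opposite sides. Restoring the term gives, conditionally,

$$\Pr(\text{opposite sides})\le e^{-4\kappa yy'}\Pr(\text{same side}),\qquad y=|Y-d|,\quad y'=|Y'-d|. \tag{11}$$

For an integer $t\ge2$, let $\mathcal A_d=\{t\le y+y'<t+1,\ |y-y'|\le1\}$. This event is determined by the conditioning, and $4yy'\ge t^2-1$ on it.

If $t\le|\Delta|<t+1$, take for $d$ an integer nearest to $(Y+Y')/2$. Then $\mathcal A_d$ holds, with $Y,Y'$ on opposite sides of $d$. On the other hand, if $\mathcal A_d$ holds with $Y,Y'$ on the same side of $d$, then $|\Delta|\le1$ and

$$|(Y+Y')/2-d|\in[t/2,(t+1)/2).$$

For given $(Y,Y')$, at most two integers $d$ satisfy this. Integrating (11) over $\mathcal A_d$ and summing over $d$, we get

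$$\Pr(t\le|\Delta|<t+1)\le2e^{-\kappa(t^2-1)}\Pr(|\Delta|\le1).$$

By (10),

$$\mathbb E\Delta^2\le4+4\sqrt\kappa\sum_{t\ge2}(t+1)^2e^{-\kappa(t^2-1)}\le4+C/\kappa.$$

This proves (8), and hence the theorem. ∎

**Proof of Proposition 2.3.** Put $\gamma=\min(1,\sqrt\beta)$, so that $(1+\beta)/2\le\beta/\gamma^2\le1+\beta$. Let $C_1=32(C_0+1)$ and $C_2=1+\sqrt{C_1}$. At a given cut, write $T=(T^-,T^+)$ and

$$\varphi_\xi=\gamma(A_\xi-A_{T^-}),\qquad\varphi_\zeta=\gamma(A_\zeta-A_{T^+}).$$

Call a part *admissible* if $\int_0^\ell\varphi'^2\le C_1\ell$. Let $\mathcal G_T$ consist of the configurations whose two parts are admissible at every cut. By (4) and Markov's inequality, each of these $2(N-1)$ conditions fails with probability at most $e^{-\ell}$. This gives (2).

The *code* of a part is $c=(\lfloor\varphi(1)\rfloor,\dots,\lfloor\varphi(\ell)\rfloor)$. Let $\bar c$ be the function equal to $c_i$ on $(i-1,i]$. For an admissible part, the Cauchy–Schwarz inequality and $|\varphi(\ell)|\le1$ give

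$$|c_\ell|+\sum_{i<\ell}|c_{i+1}-c_i|\le C_2\ell,\qquad\|\varphi-\bar c\|_{L^2(0,\ell)}\le C_2\sqrt\ell. \tag{12}$$

At most $2^{(2+C_2)\ell}$ integer vectors satisfy the first inequality, and they are listed through their increments. Let $R=(j,c,c')$ range over $0\le j\le m$ and pairs of such vectors. There are at most $e^{C\ell}$ indices.

Let $\mathcal X_R$ be the set of admissible left parts with $j$ points and code $c$. Let $\mathcal Y_R$ be the set of admissible right parts with $m-j$ points and code $c'$. Put $B^-=A_{T^-}+\bar c/\gamma$ and $B^+=A_{T^+}+\bar c'/\gamma$, and define

$$g_R(\xi)=\mathbb I_{\mathcal X_R}(\xi)\,U(\xi)\,e^{-\beta\int_0^\ell A_\xi B^+\omega},\qquad g_R^*(\zeta)=\mathbb I_{\mathcal Y_R}(\zeta)\,V(\zeta)\,e^{-\beta\int_0^\ell B^-(A_\zeta-B^+)\omega}.$$

On $\mathcal X_R\times\mathcal Y_R$, Lemma 2.1 gives $W(\xi,\zeta)=g_R(\xi)g_R^*(\zeta)e^{-\Theta(\xi,\zeta)}$, where

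$$\Theta=\beta\int_0^\ell(A_\xi-B^-)(A_\zeta-B^+)\,\omega+\beta\int_\ell^\infty A_\xi A_\zeta\,\omega.$$

By (12) and the bound $nNe^{-\tau}$ on the profiles,

$$|\Theta|\le\Theta_0:=(1+\beta)(C_2^2\ell+1).$$

With $G_R^*=\sum_\zeta g_R^*(\zeta)$, we therefore have, for $\xi\in\mathcal X_R$,

$$\sum_{\zeta\in\mathcal Y_R}W(\xi,\zeta)\le e^{\Theta_0}g_R(\xi)G_R^*,\qquad Z_m\ge e^{-\Theta_0}G_RG_R^*.$$

The sets $\mathcal X_R\times\mathcal Y_R$ cover $\mathcal G_T$, and those with $G_RG_R^*=0$ have no mass. Dividing and summing over $R$ gives (5) with $\Gamma=e^{2\Theta_0}$.

It remains to check (3). Admissibility is tested exactly, since $\int_0^\ell\varphi'^2d\tau$ is the integral of a polynomial in $z$ of degree at most $2N$. The code is found by comparisons, since $|\varphi|\le n$. The integrand $\beta A_\xi B^+\omega$ has total variation at most $C(1+\beta)n^2\ell$, so a Riemann sum with $C(1+\beta)n^2\ell^2$ terms has error at most 1. We use this sum in place of the integral in $g_R$, which only multiplies $\Gamma$ by $e^2$. ∎

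**Proof of Proposition 3.1.** The bound on the number of survivors follows from $\sum_\xi p(\xi)\le M\Lambda$.

Let $v_k^-(\xi)$ and $v_k(\xi)$ be the weights before and after thinning at cut $k$, taken to be zero when $\xi$ is absent. Given the past, $v_k(\xi)$ has mean $v_k^-(\xi)\mathbb I_{p(\xi)>0}$. Hence all weights have expectation at most 1, and

$$\Psi_k:=\sum_R\hat G_R/G_R\qquad\text{satisfies}\qquad\mathbb E\Psi_k\le M.$$

If $v_k^-(\xi)\pi_k(\xi)>0$, then $\Psi_k>0$, and (5) together with $\hat G_R\le\Psi_kG_R$ gives

$$p(\xi)\ge\min\Big\{1,\ \frac{\Lambda\,v_k^-(\xi)\pi_k(\xi)}{\Gamma\Psi_k}\Big\}>0. \tag{13}$$

Put $X_0=\mu_m(\mathcal G_T)$ and $X_k=\sum_\xi v_k(\xi)\pi_k(\xi)$. Since $\sum_\xi v_k^-(\xi)\pi_k(\xi)=X_{k-1}$, the sequence $(X_k)$ is a martingale. By (13), the conditional variance of its $k$th increment is

$$\sum_{\xi:\ 0<p(\xi)<1}\{v_k^-(\xi)\pi_k(\xi)\}^2\Big(\frac1{p(\xi)}-1\Big)\le\frac{\Gamma\Psi_kX_{k-1}}\Lambda.$$

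The Cauchy–Schwarz inequality then gives

$$\mathbb E|X_k-X_{k-1}|\le\sqrt{\Gamma/\Lambda}\ \mathbb E\sqrt{\Psi_kX_{k-1}}\le\sqrt{\Gamma M/\Lambda}.$$

Now $X:=\hat Z/Z_m$ equals $X_{N-1}+\sum_{\eta\notin\mathcal G_T}v(\eta)\mu_m(\eta)$. The last sum has mean at most $\mu_m(\mathcal G_T^c)$, and $1-X_0=\mu_m(\mathcal G_T^c)$. This gives the bound on $\mathbb E|X-1|$.

For a set $\mathcal B$ of configurations, put $X_{\mathcal B}=\sum_{\eta\in\mathcal B}v(\eta)\mu_m(\eta)\le X$. If $X>0$, the conditional probability of returning an element of $\mathcal B$ is

$$X_{\mathcal B}/X\le X_{\mathcal B}+|1-X|.$$

The right side also bounds this probability when $X=0$. Its expectation is at most $\mu_m(\mathcal B)+\mathbb E|1-X|$, which gives the bound in total variation. ∎

**Proof of Proposition 3.2.** First ignore the stopping rule. If the input of $[A_1]$ has law $\mu_{m-1}$, Propositions 2.3 and 3.1 bound both errors by $5Ne^{-\ell}$. A Markov kernel does not increase total variation distance. By induction, the law of $T_m$ is therefore within $5mNe^{-\ell}$ of $\mu_m$. Markov's inequality at the last stage gives

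$$\Pr(|\hat Z_n/Z_n-1|>\delta)\le5(n-1)Ne^{-\ell}+5Ne^{-\ell}/\delta.$$

The stopping rule applies with probability at most $nNe^{-\ell}$. The total failure probability is thus at most $6nNe^{-\ell}/\delta\le\delta$. With the stopping rule, every execution takes at most $e^{C(1+\beta)\ell}$ operations. ∎

**Proof of Proposition 3.3.** Call a median *accurate* if its relative error is at most $\delta=1/(8N)\le1/16$. It is inaccurate with probability at most $2^r\delta^{r/2}\le2^{-r}$.

For the analysis, draw the medians of all left parts in advance. This defines $q(\eta)$ for every $\eta$, and

$$\rho(\eta)=\mathbb E\min\{q(\eta),\,W(\eta)/B\}.$$

For a given $\eta$, at most $J$ medians are involved. When they are all accurate,

$$q(\eta)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^N\mu_n(\eta)\ge\frac34\mu_n(\eta)\ge\frac{\mu_n(\eta)}{2(1-\delta)}\ge\frac{W(\eta)}B.$$

Since $1/B\le1/Z_-$ and $\chi\ge1/(4Z_+)$, we obtain

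$$(1-\vartheta)\chi W(\eta)\le\rho(\eta)\le\chi W(\eta). \tag{14}$$

Suppose that $\vartheta\le1/4$. Summing (14) gives $\chi Z_n\le2$. The probabilities in Step 2 of $[A_4]$ are therefore non-negative, with sum at most 1. Each round returns $\eta$ with probability exactly $(1-2\vartheta)\chi W(\eta)$, so the output has law $\mu_n$. Also

$$\chi Z_n\ge\frac{1-2^{-r}}{2(1+\delta)}\ge\frac15,$$

so the expected number of rounds is at most 10.

Choose $\Omega=(2nN)^{C(1+\beta)}$ larger than the cost of one run of $[A_2]$, than $nN$ and than $\log_2(4Z_+/Z_-)$. All random choices in $[A_2]$ can be made with coins of computed bias. A run thus has at most $2^\Omega$ executions, and its law can be found by enumerating them. The law of a median has the same atoms, and its distribution function is obtained by binomial sums.

Each $\rho(\eta)$ is a sum over at most $2^{\Omega J}$ values of the medians, and there are at most $N^n$ configurations. Step 2 of $[A_4]$ therefore costs at most $r^22^{C\Omega J}$ operations, whereas $\vartheta\le J2^{\Omega-r}$.

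Take for $r$ the least odd integer above a sufficiently large constant multiple of $\Omega J$. Then $\vartheta\le1/4$, and Step 2 contributes at most one operation to the expected cost of a round. A trial costs at most $CJ(r\Omega+r^2)$ operations, which gives the stated bound. ∎

**Proof of Theorem 4.1.** Steps 1 and 2 of $[A_5]$ produce the density $g/\int g$, and $f\le g$. The algorithm is therefore exact, with acceptance probability $\int f/\int g$.

Put $\theta=12nKh\le(2n+\beta n^2+nK)^{-1}$. In each cell $s$ with $w_s>0$, choose $y_s$ with $w(y_s)\ge e^{-1/n}w_s$. Let $o_s$ be the midpoint of the interval $I$ containing $y_s$. It is non-decreasing in $s$. On the set where $x_1<\dots<x_n$ and $g(x)>0$, define

$$x_i'=(1-\theta)x_i+\theta o_{s_i}+2hi.$$

Then $x_i'=(1-\theta)y_{s_i}+\theta p_i$, where $|p_i-o_{s_i}|\le3nh/\theta=1/(4K)$. So $x_i'$ lies in the interval with midpoint $o_{s_i}$, and (6) gives

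$$w(x_i')\ge e^{-K\theta-1/n}w_{s_i}.$$

Since $x_i'$ determines $o_{s_i}$, the map $x\mapsto x'$ is injective. It is piecewise affine, with Jacobian $(1-\theta)^n$. For $i<j$,

$$x_j'-x_i'\ge(1-\theta)(x_j-x_i+2h)\ge(1-\theta)\,h\,(|s_i-s_j|+1).$$

Changing variables and using $1-\theta\ge e^{-2\theta}$, we get

$$\int f\ge(1-\theta)^{n+\beta n(n-1)/2}e^{-nK\theta-1}\int g\ge e^{-2}\int g.$$

The cost follows from Theorem 1.1, since $N\le C(1+\beta)n^3K^2$.

Finally, $\int g=n!\,h^{n+\beta n(n-1)/2}Z_n$ is estimated by $[A_2]$ with parameter $\delta/3$. The ratio $\int f/\int g\ge e^{-2}$ is estimated by the acceptance frequency in $C\delta^{-3}$ independent proposals. By Chebyshev's inequality, the product of the two estimators has the stated accuracy. ∎

**Proof of Corollary 4.2.** By scaling, take $b=1$. Put $x=t/(1-t)$, so that

$$x_i-x_j=\frac{t_i-t_j}{(1-t_i)(1-t_j)}.$$

The points $t_i$ follow (1) with the bounded weight

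$$\tilde w(t)=t^{a-1}e^{\psi(1-t)},\qquad\psi(v)=-d\log v-1/v,\qquad d=a+1+\beta(n-1),$$

restricted to intervals of length at least $1/(4L^3)$. The critical points of $\tilde w$ solve a quadratic equation, so its supremum on a cell is explicit.

To check (6), let $t'=(1-\theta)t+\theta p$. If $a\ge1$, then

$$(t'/t)^{a-1}\ge(1-\theta)^{a-1}\ge e^{-2a\theta}.$$

If $a<1$, then $t\ge1/(2L)$, so $t'/t\le1+2L\theta$ and $(t'/t)^{a-1}\ge e^{-2L\theta}$.

Next put $v=1-t$ and $v'=1-t'$. We have $|v'-v|\le\theta$ and $-d^2/4\le\psi'(u)\le u^{-2}$ for all $u>0$. If $v'\ge v$, then $\psi(v')-\psi(v)\ge-d^2\theta/4$. If $v'<v$, then $v'\ge1-p\ge1/(16L^3)$, so $\psi(v')-\psi(v)\ge-256L^6\theta$.

Hence $\tilde w$ is $K$-regular with $K=2a+2L+d^2/4+256L^6$, and Theorem 4.1 applies. ∎
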